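# Static Replacements for Latent Process Generator Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generator Matching trains a network on targets conditioned on a static latent variable. Latent process generator matching conditions instead on a Markov process $Y_t$ observed through a map $\Phi$. We ask whether the second scheme produces training data that no static scheme with regular conditional generators can produce. For diffusions on closed manifolds with a latent drift and a connected latent space, the answer is topological. If $\Phi$ has a section, a static model with smooth conditional generators reproduces the joint law of state and target exactly. If it has none, and the target identifies the latent state, no continuous static model does so. The least error of a $K$-Lipschitz static model is then of exact order $K^{-k}$, where $k$ is the first dimension in which sections are obstructed. For finite-state latents on a torus we find a different criterion, and show that generic switching rates give an error of order $K^{-1}$.

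## 1 Introduction

A network trained by Generator Matching (Holderrieth et al., 2025) sees a time, a state and a conditional target. It never sees the latent variable behind them. Billera, Nordlinder and Murrell (2026) allow this latent variable to be a stochastic process that interacts with the state, and point to the interaction as the reason why the static theory does not apply. This leaves open whether the *training data* are new. A different latent variable, drawn once at time zero, might give the same law of states and targets at every time. The two schemes would then have the same objective and the same gradient noise for every loss and every network.

We answer this question for diffusions on closed manifolds whose drift depends on the latent state. Generator Matching works with Feller generators, so we require the static targets to be continuous in the state. There are three results.

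1. If the latent space is connected and $\Phi$ has a section, the latent process can be replaced exactly, however strongly it interacts with the state (Theorem 3.5).
2. If there is no section and the target identifies the latent state, it cannot be replaced. The best $K$-Lipschitz static model has an error of order $K^{-k}$, for an integer $k$ that depends on $\Phi$ alone (Theorem 3.7).
3. A finite-state latent always has sections, but is subject to a second, analytic obstruction. On a torus, generic rates give an error of order $K^{-1}$ (Theorem 3.9).

For instance, a self-propelled Brownian particle with a hidden heading has a static replacement precisely when its state space has Euler characteristic zero (§4.1).

## 2 Earlier Work

We describe the closest results and the ideas taken from them.

### 2.1 Generator Matching with latent processes

Havasi et al. (2025) train with a discrete auxiliary process. Billera et al. (2026) treat a general map $\Phi\colon\mathcal Y\to\mathcal X$, and Rojas, Ye and Tao (2026) treat general product spaces. These works show that training with a latent process is valid. If that process evolves autonomously and independently of the state noise, its whole trajectory can serve as a static latent. Our interest is in the remaining cases.

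### 2.2 Mimicking and mixtures of deterministic policies

Gyöngy (1986) and Brunick and Shreve (2013) match the law of the state by averaging the target, which discards the law of the target. Our question is closer to the representation of randomised policies as mixtures of deterministic ones (Kuhn, 1953; Feinberg, 1996). For non-degenerate controlled diffusions, extreme occupation measures come from deterministic feedback controls (Borkar, 2005, §4.1). Those controls are only measurable, so they do not detect the obstructions found here. Rapid resampling of a control is a classical means of approximation; see Carmona and Laurière (2025) for a recent account. Lemma A.2 is a version of it.

### 2.3 Random maps

Blumenthal and Corson (1970), Quas (1991) and Jost, Kell and Rodrigues (2015) represent Markov kernels by random continuous or smooth maps. Lemma B.2 is a bundle version of such results and, like the last of them, uses the method of Moser (1965). In our problem the random map also drives the state. It therefore becomes correlated with the point at which it is evaluated, and the resulting bias must be removed exactly.

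### 2.4 Topological defects

Retraction onto a skeleton and averaging over displaced skeleta are standard in the theory of Sobolev maps (White, 1988; Hang and Lin, 2003). The picture of thin defects comes from phase transitions and vortices (Modica, 1987; Bethuel, Brezis and Hélein, 1994). To our knowledge, neither a criterion for regular static replacement nor a sharp approximation rate has been given before.

## 3 Static Replacement

### 3.1 Latent process training laws

Let $\mathcal X$ be a closed connected Riemannian manifold of dimension $n\ge1$, let $\mathcal Y$ be a closed manifold, and let $\Phi\colon\mathcal Y\to\mathcal X$ be a smooth submersion. By Ehresmann's theorem, $\Phi$ is a fibre bundle. We write $\mathcal Y_x=\Phi^{-1}(x)$. We embed both manifolds in $\mathbb R^d$, with $\mathcal X$ embedded isometrically, and use Euclidean distances on $\mathcal X$, $\mathcal Y$ and $T\mathcal X\subset\mathbb R^{2d}$. Time runs over $[0,T]$, so a bridge that is singular at time $1$ is considered up to some $T<1$.

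**Assumption 3.1** (Latent drift). The process $Y_t$ has a density $\rho_t$ that is smooth and positive on $[0,T]\times\mathcal Y$. Its generator satisfies
$$W_t(f\circ\Phi)(y)=\tfrac12\Delta f(x)+F_t(y)\cdot\nabla f(x),\qquad x=\Phi(y),\quad f\in C^\infty(\mathcal X),$$
where the conditional target $F_t(y)\in T_{\Phi(y)}\mathcal X$ is smooth in $(t,y)$.

Every smooth $F$ occurs. To see this, make $\Phi$ a Riemannian submersion, add a suitable drift to Brownian motion on $\mathcal Y$, and start from a smooth positive density. The pushforward Kolmogorov forward equation (KFE) reads
$$\partial_t\int (f\circ\Phi)\,\rho_t=\int\Big(\tfrac12(\Delta f)\circ\Phi+F_t\cdot(\nabla f)\circ\Phi\Big)\rho_t. \tag{1}$$
We write $p_t=\Phi_\#\rho_t$ for the marginal path and $\bar F_t(x)=\int F_t(y)\,\rho_t(dy\mid x)$ for the marginal target. The *training law* is the measure
$$\mu_t=(F_t)_\#\rho_t$$
on $T\mathcal X$. A tangent vector records its base point, so this is the joint law of state and target.

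### 3.2 Static models

A weakly continuous probability path $(q_t)$ *solves* $\mathrm{KFE}(u)$ if $\int_0^T\langle q_t,|u_t|\rangle\,dt<\infty$ and
$$\langle q_t,f\rangle=\langle q_0,f\rangle+\int_0^t\langle q_s,\tfrac12\Delta f+u_s\cdot\nabla f\rangle\,ds,\qquad f\in C^\infty(\mathcal X).$$

**Definition 3.2** (Static model). A *static model* consists of a random variable $Z$ and, for each value $z$, a vector field $u_t^z(x)$ and a solution $(p^z_t)$ of $\mathrm{KFE}(u^z)$. These objects are jointly measurable, and $u^z_t(x)$ is continuous in $x$. The training law of the model is
$$\nu_t=\mathbb E\big[(u^Z_t)_\#p^Z_t\big].$$
The model is *$K$-Lipschitz* if every map $u^z_t\colon\mathcal X\to\mathbb R^d$ is $K$-Lipschitz.

The space in which $Z$ lives and the initial laws $p_0^z$ are arbitrary, and the targets need not be uniformly bounded.

**Definition 3.3** (Replacement and static gap). A static model is a *static replacement* if $\nu_t=\mu_t$ for almost every $t$. The *static gap* is
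$$\mathcal E(K)=\inf\int_0^T\mathcal W_1(\mu_t,\nu_t)\,dt,$$
where $\mathcal W_1$ is the Wasserstein distance and the infimum is over $K$-Lipschitz static models.

### 3.3 Connected latent spaces

A *section* over $A\subset\mathcal X$ is a continuous map $s\colon A\to\mathcal Y$ with $\Phi\circ s=\mathrm{id}$.

**Definition 3.4** (Obstruction degree). Fix a smooth triangulation of $\mathcal X$. The *obstruction degree* $k(\Phi)$ is the least $k$ for which there is no section over the $k$-skeleton. If there is a section over $\mathcal X$, we set $k(\Phi)=\infty$.

Thus $k(\Phi)\in\{1,\dots,n,\infty\}$. It does not depend on the triangulation, because the inclusion of one $k$-skeleton is homotopic to a map into any other, and homotopies lift.

Suppose that $\mathcal Y$ is connected and $k(\Phi)\ge2$. Then $\pi_1(\mathcal Y)\to\pi_1(\mathcal X)$ is onto, so the fibres are connected by the homotopy exact sequence.

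**Theorem 3.5** (Exact static replacement). *Let Assumption 3.1 hold, let $\mathcal Y$ be connected, and let $k(\Phi)=\infty$. Then there is a static model with $\nu_t=\mu_t$ for every $t$, such that:*

1. *$u^z_t=F_t\circ s^z_t$, where $s^z_t(x)$ is a section that is smooth in $(t,x)$;*
2. *each spatial derivative of $u^z_t$ is bounded uniformly in $z$ and $t$;*
3. *$p^z_0=p_0$ for every $z$, and $\mathbb E[(s^Z_t)_\#p^Z_t]=\rho_t$ for every $t$.*

*In particular, $\mathcal E(K)=0$ for all large $K$.*

*Proof.* See Appendix C. ∎

The conditional processes are smooth elliptic diffusions on a closed manifold. They are therefore Feller, and their KFEs have unique solutions.

A converse requires the target to carry information about the latent state. If $F_t(y)$ depends only on $\Phi(y)$, no latent variable is needed, whatever the topology.

**Assumption 3.6** (Identifiability). For some smooth triangulation, some neighbourhood $O$ of its $k(\Phi)$-skeleton, and all $t$ in some interval of positive length, $F_t$ is injective on $\Phi^{-1}(O)$.

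**Theorem 3.7** (Order of the static gap). *Let Assumption 3.1 hold, let $\mathcal Y$ be connected, and let $k=k(\Phi)<\infty$. Then $\mathcal E(K)\le CK^{-k}$ for $K\ge1$. If Assumption 3.6 also holds, there is no static replacement, and*
$$cK^{-k}\le\mathcal E(K)\le CK^{-k},\qquad K\ge1,$$
*with constants $0<c\le C$ independent of $K$.*

*Proof.* See Appendix D. ∎

**Remark 3.8.** The exponent has a simple meaning. A static target must leave the set of true targets along a defect of codimension $k$. The Lipschitz bound gives the defect a width of at least order $1/K$, and the noise forces the conditional process to visit it.

### 3.4 Finite-state latents

Let $\mathcal X$ be a flat torus and $\mathcal Y=\mathcal X\times\{1,\dots,M\}$, with $M\ge2$ and $\Phi$ the projection. For distinct constant vectors $b_1,\dots,b_M$ and smooth positive rates $\lambda_{jl}(t,x)$, let
$$W_tg(x,j)=\tfrac12\Delta g(x,j)+b_j\cdot\nabla g(x,j)+\sum_{l\ne j}\lambda_{jl}(t,x)\big[g(x,l)-g(x,j)\big].$$
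This is a periodic analogue of the switching example of Billera et al. (2026), whose drift is constant in space in the coordinate $x/(1-t)$. Fix a smooth positive initial density. Write $\rho^j_t=\rho_t(\cdot,j)$ and $P_t=e^{t\Delta/2}$.

**Theorem 3.9** (Finite-state dichotomy). *Consider the condition*
$$\text{for all }t\text{ and }j,\quad \rho^j_t=P_t\beta^j_t\ \text{ for some nonnegative measure }\beta^j_t. \tag{2}$$

1. *If (2) holds, then $\mathcal E(K)=0$ for all large $K$.*
2. *If (2) fails, there is no static replacement, and $c/K\le\mathcal E(K)\le C/K$ for $K\ge1$, with $c>0$.*
3. *Condition (2) fails for an open dense set of rates in the $C^\infty$ topology.*

*Proof.* See Appendix E. ∎

In particular, connectedness cannot be dropped from Theorem 3.5.

## 4 Examples

### 4.1 A hidden heading

Let $n\ge2$, let $\mathcal Y$ be the unit tangent bundle of $\mathcal X$, and let $F_t(x,v)=v$. The state diffuses while moving at unit speed along a latent heading, whose own dynamics may depend on the state. The map $F_t$ is injective.

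The fibre $S^{n-1}$ is $(n-2)$-connected, so there is a section over the $(n-1)$-skeleton. By Hopf's theorem there is a global section exactly when the Euler characteristic of $\mathcal X$ vanishes. Hence a static replacement exists if and only if this characteristic is zero. Otherwise $\mathcal E(K)\asymp K^{-n}$. Thus the heading can be made static on the two-dimensional torus, whereas on the sphere the gap is of order $K^{-2}$.

### 4.2 Quaternions

Let $\Phi\colon S^3\to\mathrm{SO}(3)$ be the double cover, so that $k(\Phi)=1$. Suppose that at some time $F_t(q)\ne F_t(-q)$ for all but finitely many $q$. Choose a triangulation whose $1$-skeleton avoids the images of these points. Assumption 3.6 then holds by continuity, and $\mathcal E(K)\asymp K^{-1}$.

### 4.3 Chain-level rotations

The rotational part of the protein model proposed by Billera et al. (2026) is the map
$$\Phi\colon\mathrm{SO}(3)^{l+1}\to\mathrm{SO}(3)^l,\qquad(R,R_1,\dots,R_l)\mapsto(RR_1,\dots,RR_l).$$
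Drive the factors by independent bi-invariant Brownian motions and any smooth joint drift, starting from a smooth positive density. By bi-invariance, the noise may be taken to act on the left of $R$ and on the right of each $R_i$. The projected covariance therefore depends only on the observed state. It is non-degenerate, so it defines a metric for which Assumption 3.1 holds. Setting $R=I$ gives a section, and Theorem 3.5 provides a smooth static replacement.

## 5 Discussion

Latent processes do produce training data beyond the reach of regular static models, but interaction with the state is not enough for this. In the connected, identifiable case, the only obstruction is the topology of $\Phi$. For finite-state latents there is an analytic obstruction as well.

Our replacements have no closed-form conditional paths, so a latent process may still be far cheaper to sample. The gap also measures spatial regularity only, and our constructions vary rapidly in time. We have not treated non-compact spaces or latent-dependent noise. The lower bounds rely on the density estimate (P2) below, which is where extending them to latent-dependent noise would need a new argument.

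## A Estimates for the Forward Equation

For measures, $\|\cdot\|$ is the total variation norm. Constants $c,C$ may change from line to line.

### A.1 Standard facts

We use three facts about parabolic equations on a closed connected manifold.

- **(P1)** The heat semigroup $P_t=e^{t\Delta/2}$ satisfies $\|\nabla P_tf\|_\infty\le Ct^{-1/2}\|f\|_\infty$ for $0<t\le T$.
- **(P2)** If $v$ is Borel and $|v|\le R$, then $\mathrm{KFE}(v)$ has a solution $q$ from every initial law. For $t\ge t_0>0$ it satisfies $c\,\mathrm{vol}\le q_t\le C\,\mathrm{vol}$, where $c,C>0$ depend only on $\mathcal X,T,R,t_0$. This follows by smooth approximation from the parabolic Harnack inequality (Aronson and Serrin, 1967) and conservation of mass.
- **(P3)** If the drift and the initial density are smooth, so is the solution, also in any parameters. Its derivatives in space and parameters are bounded in terms of such derivatives of the data. Time derivatives of the drift do not enter these energy estimates.

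### A.2 Stability

**Lemma A.1.** *Let $q'$ solve $\mathrm{KFE}(u)$ and let $q$ solve $\mathrm{KFE}(v)$, with $q'_0=q_0$ and $|v|\le R$. Then*
$$\int_0^T\|q'_t-q_t\|\,dt\le C(R)\int_0^T\langle q'_t,|u_t-v_t|\rangle\,dt.$$

*Proof.* Put $a(t)=\|q'_t-q_t\|$ and $b(t)=\langle q'_t,|u_t-v_t|\rangle$. Testing both equations against $P_{t-s}f$ gives
$$\langle q'_t-q_t,f\rangle=\int_0^t\Big(\langle q'_s,(u_s-v_s)\cdot\nabla P_{t-s}f\rangle+\langle q'_s-q_s,v_s\cdot\nabla P_{t-s}f\rangle\Big)ds.$$
By (P1), $a(t)\le C\int_0^t(t-s)^{-1/2}(b(s)+Ra(s))\,ds$. In $L^1([0,T],e^{-\alpha t}dt)$, convolution with $t^{-1/2}$ has norm at most $\sqrt{\pi/\alpha}$. For large $\alpha$ the term $Ra$ can therefore be absorbed on the left. ∎

In particular, solutions with bounded drift are unique.

### A.3 Averaging

Let $Q=(-1,1)^N$, and let $m$ be a smooth product probability density on $\mathbb R^N$ that is positive exactly on $Q$. Let $h>0$ divide $T$, and let $\omega=(\omega_0,\dots,\omega_{T/h})$ have independent entries with density $m$. Fix a smooth $\gamma\colon[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $t\in[ih,(i+1)h]$, put
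$$w_t=(1-\gamma_t)\,\omega_i+\gamma_t\,\omega_{i+1},\qquad\gamma_t=\gamma(t/h-i).$$
The path $w_t$ is smooth. Its density $m_t$ is a product density, is smooth in $(t,w)$, and is positive exactly on $Q$. It depends on $t$ and $h$ only through $\gamma_t\in[0,1]$.

**Lemma A.2.** *For each $h$, let $U_t(x,w)$ be a vector field that is smooth on $[0,T]\times\mathcal X\times\bar Q$. Suppose that $U$ and each of its derivatives in $(x,w)$ are bounded uniformly in $t$ and $h$. Put*
$$u^\omega_t=U_t(\cdot,w_t),\qquad\bar u_t=\int U_t(\cdot,w)\,m_t(w)\,dw.$$
*Let $p^\omega$ and $\bar p$ solve $\mathrm{KFE}(u^\omega)$ and $\mathrm{KFE}(\bar u)$ from the same fixed smooth density. Then, as $h\to0$,*
$$\mathbb E[p^\omega_t(x)\mid\omega_i,\omega_{i+1}]-\bar p_t(x)\longrightarrow0$$
*in every $C^l(\mathcal X\times\bar Q^2)$, uniformly in $i$ and $t$.*

*Proof.* Define
$$A_tg=\tfrac12\Delta g-\operatorname{div}(u^\omega_tg),\qquad r_t=-\operatorname{div}\big((u^\omega_t-\bar u_t)\bar p_t\big),\qquad I_t=\int_0^tr_s\,ds.$$
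The function $g=p^\omega-\bar p-I$ solves $\partial_tg=A_tg+A_tI_t$ with $g_0=0$. The coefficients of $A_t$ are uniformly bounded, so the maximum principle gives
$$\|p^\omega_t-\bar p_t\|_\infty\le\|I_t\|_\infty+C\int_0^t\|I_s\|_{C^2}\,ds.$$

Fix the values of $\omega_i$ and $\omega_{i+1}$. By (P3), the functions $r_s$ are uniformly bounded in each Sobolev space $H^l$. They have mean zero for $s$ outside an interval of length $3h$. Moreover, $r_s$ and $r_{s'}$ are independent when $|s-s'|>2h$. Expanding the square gives
$$\mathbb E\big[\|I_t\|_{H^l}^2\mid\omega_i,\omega_{i+1}\big]\le C_lh.$$
Sobolev embedding now yields the assertion in $C^0$. All derivatives in $(x,\omega_i,\omega_{i+1})$ are uniformly bounded by (P3), so interpolation yields it in $C^l$. ∎

Consequently, if $X_t$ has law $p^\omega_t$ given $\omega$, then
$$\sup_t\big\|\mathrm{Law}(X_t,w_t)-\bar p_t\otimes m_t\big\|\longrightarrow0. \tag{3}$$

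## B Sections and Resampling

Let $\Pi(e,x)$ be the point of $\mathcal Y_x$ nearest to $e\in\mathbb R^d$. By compactness and the tubular neighbourhood theorem, $\Pi$ is defined, smooth and Lipschitz on the set where $\operatorname{dist}(e,\mathcal Y_x)$ is at most some fixed positive number.

**Lemma B.1.** *If there is a section over a closed set $A$, there is a smooth section near $A$. If the given section is $\Lambda$-Lipschitz, the smooth one may be chosen with derivative at most $C(1+\Lambda)$.*

*Proof.* Extend the section to a map $\mathbb R^d\to\mathbb R^d$ by the theorem of Tietze, or of McShane in the Lipschitz case. Mollify it finely to obtain $\tilde s$, and take $x\mapsto\Pi(\tilde s(x),x)$. ∎

Write $\mathcal C(y)$ for the connected component of $y$ in its fibre.

**Lemma B.2** (Resampling map). *There is an $N$, depending only on $\Phi$, with the following property. For every smooth positive density path $\rho$ and every $h$, there is a map $G_t(y,w)\in\mathcal C(y)$, smooth on $[0,T]\times\mathcal Y\times(-2,2)^N$, such that:*

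1. *$G_t(y,\cdot)$ is a submersion that pushes $m_t$ to $\rho_t(\cdot\mid\Phi(y))$ conditioned on $\mathcal C(y)$;*
2. *for fixed $\rho$, the maps $G_t$ belong to a smooth family indexed by $(t,\gamma_t)\in[0,T]\times[0,1]$ and independent of $h$;*
3. *each derivative of $G_t$ in $(y,w)$ is bounded in terms of a positive lower bound for $\rho_t$ and some $C^l$ norm of $\rho_t$.*

*Proof.* Choose vector fields $V_1,\dots,V_r$ that are tangent to the fibres and span their tangent spaces. Let $\phi_v$ be the time-one flow of $\sum_av_aV_a$. After scaling the fields, $v\mapsto\phi_v(y)$ is a submersion from $(-2,2)^r$ into $\mathcal C(y)$ for every $y$. For $w=(v^1,\dots,v^j)$, put
$$S_j(y,w)=\phi_{v^j}\circ\dots\circ\phi_{v^1}(y).$$
This map is also a submersion in $w$.

The sets $\{(y,S_j(y,w)):y\in\mathcal Y,\ w\in(-1,1)^{rj}\}$ are increasing open subsets of the compact manifold $\{(y,y'):y'\in\mathcal C(y)\}$. They cover it. Indeed, since $\phi_{-v}=\phi_v^{-1}$, being joined by finitely many such flows is an equivalence relation, and its classes are open in each fibre. One of the sets is therefore the whole manifold. Fix this $j$ and put $N=rj$.

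A submersion pushes a smooth compactly supported density to a smooth density. Hence $S_j(y,\cdot)_\#m_t$ has a smooth density $\alpha_0$ on $\mathcal C(y)$, which is positive by the choice of $j$. Let $\alpha_1$ be the desired conditional density. Following Moser, solve $\Delta\psi=\alpha_0-\alpha_1$ on $\mathcal C(y)$ with $\int\psi=0$. The flow of
$$\frac{\nabla\psi}{(1-\theta)\alpha_0+\theta\alpha_1},\qquad0\le\theta\le1,$$
ends at a diffeomorphism $\Psi_{t,y}$ that carries $\alpha_0$ to $\alpha_1$. Set $G_t(y,w)=\Psi_{t,y}(S_j(y,w))$.

Smooth dependence on parameters for the Poisson equation and for flows gives the smoothness and the stated bounds. The bounds on $\alpha_0$ are uniform because $m_t$ ranges over a compact family. ∎

## C Proof of Theorem 3.5

The fibres are connected, and Lemma B.1 provides a smooth global section $s$. Call a path of probability densities on $\mathcal Y$ *admissible* if it is smooth and positive, satisfies (1), and projects to $p_0$ at time zero. We first approximate an arbitrary admissible path, and then apply the same construction to the error.

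### C.1 Approximation

Let $\varrho$ be admissible, and take $G$ from Lemma B.2 for $\varrho$. Put
$$s^\omega_t(x)=G_t(s(x),w_t),\qquad u^\omega_t=F_t\circ s^\omega_t.$$
Let $p^\omega$ solve $\mathrm{KFE}(u^\omega)$ from $p_0$, and define
$$\hat\varrho_t=\mathbb E\big[(s^\omega_t)_\#p^\omega_t\big].$$
Averaging the conditional KFEs shows that $\hat\varrho$ satisfies (1). It projects to $p_0$ at time zero. It is smooth in $(t,y)$, because $(t,x,\omega)\mapsto(t,s^\omega_t(x))$ is a submersion and $\omega$ has a smooth compactly supported density.

We claim that
$$\sup_t\|\hat\varrho_t-\varrho_t\|_{C^l(\mathcal Y)}\to0\quad\text{as }h\to0,\quad\text{for every }l. \tag{4}$$
For $t\in[ih,(i+1)h]$, the density $\hat\varrho_t$ is the image of
$$\mathbb E[p^\omega_t(x)\mid\omega_i,\omega_{i+1}]\,m(\omega_i)\,m(\omega_{i+1})$$
under the submersion $(x,\omega_i,\omega_{i+1})\mapsto G_t(s(x),w_t)$. If the conditional expectation is replaced by $(\Phi_\#\varrho_t)(x)$, the image is exactly $\varrho_t$.

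The mean of $u^\omega_t$ is the marginal target of $\varrho$. By (1) and uniqueness, the path $\bar p$ of Lemma A.2 is thus $\Phi_\#\varrho$. That lemma shows that the two densities being pushed forward differ by $o(1)$ in $C^l$. The submersions lie in a compact family independent of $h$, so pushing forward is uniformly bounded in $C^l$. This proves (4).

### C.2 Removing the error

Put $\varrho^0=\rho$. Given an admissible $\varrho^j$, use (4) to choose $h$ so that
$$\sup_t\|\hat\varrho^j_t-\varrho^j_t\|_{C^j}\le2^{-j-2}\min\rho,$$
and set $\varrho^{j+1}=2\varrho^j-\hat\varrho^j$. Summing the increments shows that $\varrho^{j+1}\ge\frac12\min\rho$. Since (1) is linear, $\varrho^{j+1}$ is admissible. The same summation bounds the whole sequence in every $C^l(\mathcal Y)$, uniformly in $t$.

Iterating $\varrho^j=\frac12\hat\varrho^j+\frac12\varrho^{j+1}$ gives
$$\rho_t=\sum_{j\ge0}2^{-j-1}\hat\varrho^j_t.$$
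Let $Z=(j,\omega)$, where $j$ is chosen with probability $2^{-j-1}$ and $\omega$ is drawn as in stage $j$. Properties 1 and 3 hold by construction. Property 2 follows from Lemma B.2(3) and the uniform bounds on $\varrho^j$. Pushing the last identity forward by $F_t$ gives $\nu_t=\mu_t$. ∎

## D Proof of Theorem 3.7

Put $R=\sup|F|$. The model $u=0$ has finite error, so it suffices to prove the upper bounds for large $K$.

### D.1 The upper bound for $k\ge2$

Here the fibres are connected. Take a fine smooth triangulation, which identifies $\mathcal X$ with a simplicial complex in a bi-Lipschitz way. In its barycentric subdivision, call a vertex *low* if it is the barycentre of a simplex of dimension at most $k-1$. Let $\tau(x)$ be the sum of the barycentric coordinates of $x$ at low vertices. Each $n$-simplex of the subdivision has exactly $k$ low vertices, so
$$\mathrm{vol}\{\tau<3\delta\}\le C\delta^k.$$

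Where $\tau(x)>0$, obtain $r(x)$ by deleting the other coordinates and dividing by $\tau(x)$. Then $r(x)$ lies in the original $(k-1)$-skeleton, and in a common simplex with $x$. The map $r$ is $C/\delta$-Lipschitz on $\{\tau\ge\delta\}$.

Let $\sigma$ be a smooth section near that skeleton. Since the triangulation is fine, $x\mapsto\Pi(\sigma(r(x)),x)$ is defined, and it is a $C/\delta$-Lipschitz section over $\{\tau\ge\delta\}$. Lemma B.1 gives a smooth section $s$ near this set with derivative at most $C/\delta$.

Choose a smooth $\chi\colon\mathcal X\to[0,1]$ that is supported in $\{\tau>\delta\}$, equals $1$ on $\{\tau\ge3\delta\}$, and has $|\nabla\chi|\le C/\delta$. Define
$$U_t(x,w)=\chi(x)\,F_t\big(G_t(s(x),w)\big)+(1-\chi(x))\,\bar F_t(x).$$
This field is bounded by $R$ and is $C/\delta$-Lipschitz in $x$. Its mean is $\bar F_t$, so $\bar p=p$ in Lemma A.2. Under $p_t\otimes m_t$, its law differs from $\mu_t$ by at most $2p_t(\chi<1)\le C\delta^k$ in total variation.

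Take $Z=\omega$ and let $h\to0$ with $\delta$ fixed. All the training laws lie in a fixed bounded set, so (3) gives $\mathcal E(C/\delta)\le C\delta^k$.

### D.2 The upper bound $C/K$ for any $\mathcal Y$

This step uses no connectedness of $\mathcal Y$ or of the fibres. Let $M$ be the number of components of a fibre. Define $\tau$, $r$ and $\chi$ as above with $k=1$, so that $r$ is locally constant.

Over each vertex of the triangulation, choose one point in each component of the fibre. Applying $\Pi$ gives smooth sections $s_1,\dots,s_M$ on $\{\tau>0\}$ with bounded derivatives. By local triviality, they meet each component of each fibre once. Let $a_j(t,x)$ be the $\rho_t(\cdot\mid x)$-probability of the components containing $s_1(x),\dots,s_j(x)$, with $a_0=0$. These functions also have bounded derivatives.

Add one coordinate to $w$, and apply its distribution function under $m_t$. This gives a smooth variable $\theta$ that is uniform on $[0,1]$ and independent of the other coordinates. Take a smooth nondecreasing $\kappa$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
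$$\chi_j=\chi(x)\,\kappa\Big(\frac{\theta-a_{j-1}}\delta\Big)\kappa\Big(\frac{a_j-\theta}\delta\Big),\qquad U_t=\sum_{j=1}^M\chi_j\,F_t\big(G_t(s_j(x),w)\big).$$
This field is bounded by $R$ and is $C/\delta$-Lipschitz in $x$.

Under $p_t\otimes m_t$, choose $j$ with $a_{j-1}<\theta<a_j$ and evaluate $F_t(G_t(s_j(x),w))$. The result has law exactly $\mu_t$, and it agrees with $U_t$ outside an event of probability at most $C\delta$. In particular $\langle p_t,|\bar u_t-\bar F_t|\rangle\le C\delta$, so Lemma A.1 gives $\int_0^T\|\bar p_t-p_t\|\,dt\le C\delta$. By (3), $\mathcal E(C/\delta)\le C\delta$.

### D.3 From the training error to volume

Consider any static model with finite error $\varepsilon=\int_0^T\mathcal W_1(\mu_t,\nu_t)\,dt$. Define its *defect* by
$$e^z_t(x)=\operatorname{dist}\big(u^z_t(x),F_t(\mathcal Y)\big),$$
with the distance taken in $T\mathcal X\subset\mathbb R^{2d}$. The distance to $F_t(\mathcal Y)$ is $1$-Lipschitz and vanishes $\mu_t$-almost everywhere. Hence
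$$\varepsilon_z:=\int_0^T\langle p^z_t,e^z_t\rangle\,dt\qquad\text{satisfies}\qquad\mathbb E\,\varepsilon_Z\le\varepsilon.$$

Truncate $u^z$ radially at length $R$ to obtain $v^z$, so that $|u^z-v^z|\le e^z$. Let $q^z$ solve $\mathrm{KFE}(v^z)$ from $p^z_0$. By Lemma A.1,
$$\int_0^T\|p^z_t-q^z_t\|\,dt\le C\varepsilon_z. \tag{5}$$
Thus $\int_0^T\langle q^z_t,\min(e^z_t,1)\rangle\,dt\le C\varepsilon_z$. The lower bound in (P2) now gives, for $t_0>0$,
$$\mathbb E\int_{t_0}^T\!\!\int_{\mathcal X}\min(e^Z_t,1)\,d\mathrm{vol}\,dt\le C(t_0)\,\varepsilon. \tag{6}$$
This argument uses only Assumption 3.1, and its constants do not depend on the static model.

### D.4 The lower bound

Let $A$ be the $k$-skeleton in Assumption 3.6. We may take the neighbourhood $O$ and the time interval $J$ to be compact, with $0\notin J$. The map $(t,F_t(y))\mapsto y$, for $t\in J$ and $y\in\Phi^{-1}(O)$, is continuous by injectivity and compactness. Extend it to a continuous map $H\colon J\times\mathbb R^{2d}\to\mathbb R^d$.

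Let $O'$ be a compact neighbourhood of $A$ inside the interior of $O$. By uniform continuity there is an $\eta\in(0,1)$, independent of the static model, such that for $t\in J$ the map
$$x\longmapsto\Pi\big(H(t,u^z_t(x)),x\big)$$
is defined on $\{x\in O':e^z_t(x)<\eta\}$. It is a section over that set.

Let $\psi_v$ be the time-one flow of $\sum_av_aE_a$, where the vector fields $E_a$ span $T\mathcal X$. Draw $v$ from a smooth density supported close to zero. Then $\psi_v(A)\subset O'$, and the maps $\psi_v$ are uniformly Lipschitz. Since $v\mapsto\psi_v(x)$ is a submersion, the law of $\psi_v(x)$ is at most $C\,\mathrm{vol}$, uniformly in $x$.

Each $\psi_v(A)$ is the $k$-skeleton of a triangulation, so there is no section over it. Therefore
$$\max_{x\in A}e^z_t(\psi_v(x))\ge\eta\qquad\text{for all }z,\ v\text{ and }t\in J. \tag{7}$$
In particular, the continuous function $e^z_t$ is not identically zero. The left side of (6), with $t_0=\min J$, is then positive. So $\varepsilon>0$, and there is no static replacement.

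If the model is $K$-Lipschitz with $K\ge1$, then $e^z_t\circ\psi_v$ is $CK$-Lipschitz. By (7), it is at least $\eta/2$ on a ball of radius $c/K$ in $A$. Every point of $A$ lies in a closed $k$-simplex, so this ball has Hausdorff measure $\mathcal H^k$ at least $cK^{-k}$. Averaging over $v$ gives
$$cK^{-k}\le\mathbb E_v\int_A\min\big(e^z_t(\psi_v(x)),1\big)\,d\mathcal H^k(x)\le C\int_{\mathcal X}\min(e^z_t,1)\,d\mathrm{vol}.$$
Integrating over $z$ and $t\in J$ and using (6), we obtain $\varepsilon\ge cK^{-k}$. ∎

## E Proof of Theorem 3.9

Put $D_j=\partial_t-\frac12\Delta+b_j\cdot\nabla$. The forward equation on $\mathcal Y$ is
$$D_j\rho^j=\sum_{l\ne j}\big(\lambda_{lj}\rho^l-\lambda_{jl}\rho^j\big). \tag{8}$$
Summing over $j$ gives $\sum_jD_j\rho^j=0$. Sub-probability measures on the torus form a weakly compact set. The representation in (2) is therefore preserved under weak limits of the measures and limits of the time.

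### E.1 Part 1

The Fourier coefficient of $\beta^j_t$ at frequency $\xi$ is $e^{|\xi|^2t/2}$ times that of $\rho^j_t$. Hence $\beta_t=\sum_j\beta^j_t$ is a weakly continuous probability path, and
$$\partial_t\beta_t+\operatorname{div}\Big(\sum_jb_j\beta^j_t\Big)=0.$$
Let $\alpha^j_t(x)$ be Borel densities of $dt\,\beta^j_t$ with respect to $dt\,\beta_t$, chosen to be nonnegative with sum one.

We use the superposition principle: a weakly continuous probability solution of a continuity equation with bounded Borel velocity is the marginal path of a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). It gives a random curve $\zeta$ with
$$\zeta_t\sim\beta_t,\qquad\dot\zeta_t=\sum_j\alpha^j_t(\zeta_t)\,b_j.$$

Draw an independent uniform variable for each time interval of length $h$. On that interval, use it to select $j_t$ with probabilities $\alpha^j_t(\zeta_t)$. Let $Z$ consist of $\zeta$ and these uniform variables. For an independent Brownian motion $B$, put
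$$u^Z_t=b_{j_t},\qquad X_t=\zeta_0+\int_0^tb_{j_s}\,ds+B_t.$$
This defines a static model whose Lipschitz constant does not depend on $h$.

By (2), the pair $(\zeta_t+B_t,j_t)$ has law $\rho_t$ for almost every $t$. Given $\zeta$, the integral $\int_0^t(b_{j_s}-\dot\zeta_s)\,ds$ is a sum of $O(1/h)$ independent centred terms of size $O(h)$. The error of the model is therefore $O(\sqrt h)$, and we let $h\to0$.

### E.2 Part 2

The upper bound is §D.2. Suppose that there is a sequence of static models, with Lipschitz constants $K\ge1$ and errors $\varepsilon$, along which $K\varepsilon\to0$. We show that (2) holds.

The graphs of the fields $b_j$ are disjoint compact subsets of $T\mathcal X$. Choose $\eta\in(0,1)$ smaller than a third of their mutual distances, and let $\mathcal N_j$ be their open $\eta$-neighbourhoods. For fixed $(z,t)$, partition $\mathcal X$ into
$$A_j=\{x:u^z_t(x)\in\mathcal N_j\},\qquad A_0=\{x:e^z_t(x)\ge\eta\}.$$
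Let $g_j$ be a fixed Lipschitz function that equals $1$ on $\mathcal N_j$ and $0$ on the other neighbourhoods. Then $|\nabla(g_j\circ u^z_t)|\le CK\mathbf 1_{A_0}$. For distinct $j,l\ge1$, the $L^1$ Poincaré inequality gives
$$\mathrm{vol}(A_j)\,\mathrm{vol}(A_l)\le\iint\big|g_j(u^z_t(x))-g_j(u^z_t(x'))\big|\,dx\,dx'\le CK\,\mathrm{vol}(A_0).$$

Let $j=j(z,t)\ge1$ be the first index that maximises $\mathrm{vol}(A_j)$. Either $A_0$ has at least half the total volume, or $A_j$ has at least a fraction $1/(2M)$ of it. In both cases,
$$\mathrm{vol}(\mathcal X\setminus A_{j(z,t)})\le CK\,\mathrm{vol}(A_0).$$
Combining this with (5), (6) and the upper bound in (P2), we find
$$\mathbb E\int_0^Tp^Z_t\big(\mathcal X\setminus A_{j(Z,t)}\big)\,dt\le t_0+C(t_0)K\varepsilon.$$
Also, $|u^z_t-b_j|\le C(e^z_t+\mathbf 1_{\mathcal X\setminus A_j})$. Since $t_0>0$ is arbitrary, it follows that
$$\mathbb E\int_0^T\big\langle p^Z_t,|u^Z_t-b_{j(Z,t)}|\big\rangle\,dt\longrightarrow0. \tag{9}$$

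Now replace each $u^z_t$ by $b_{j(z,t)}$, keeping the initial laws. By Lemma A.1 and (9), the errors of the new static models also tend to zero. Their drifts are constant in space, so each conditional law is $P_t$ applied to a translate of $p^z_0$. Their training laws thus have the form (2). Along a subsequence these laws converge weakly to $\mu_t$ for almost every $t$. Hence (2) holds for almost every $t$, and by continuity for every $t$. We conclude that $\inf_{K\ge1}K\mathcal E(K)>0$ whenever (2) fails.

Finally, suppose that there is a static replacement. By (6) and continuity, $e^z_t\equiv0$ for almost every $(z,t)$. Since $\mathcal X$ is connected, $u^z_t$ then equals a single $b_{j(z,t)}$. The preceding paragraph again gives (2).

### E.3 Part 3

The solution of (8) depends continuously on the rates, so the set of rates satisfying (2) is closed. We show that it has empty interior.

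If (2) holds, each $\rho^j_t$ is real-analytic in $x$ for $t>0$. Take a nonzero smooth function $\psi$ supported in a small ball of $(0,T)\times\mathcal X$. For small $a>0$, put
$$\tilde\rho^1=\rho^1+aD_2\psi,\qquad\tilde\rho^2=\rho^2-aD_1\psi,\qquad\tilde\rho^j=\rho^j\quad(j\ge3).$$
These functions are positive and have the original initial values. Since $D_1$ and $D_2$ commute, $\sum_jD_j\tilde\rho^j=0$. The residuals
$$r_j=D_j\tilde\rho^j-\sum_{l\ne j}\big(\lambda_{lj}\tilde\rho^l-\lambda_{jl}\tilde\rho^j\big)$$
therefore sum to zero, and they are $O(a)$ in $C^\infty$.

For $j\ne1$, replace $\lambda_{1j}$ by $\lambda_{1j}+r_j/\tilde\rho^1$. The new rates are positive for small $a$ and converge to the old ones as $a\to0$. With these rates, $\tilde\rho$ solves (8).

By uniqueness for the heat equation with drift, $D_2\psi$ is not identically zero. At some positive time, $\tilde\rho^1_t$ thus differs from an analytic function by a nonzero function that vanishes on an open set. It is not analytic, so (2) fails for the new rates. ∎
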